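\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}

\title{Necessary and sufficient conditions for geometric ergodicity of the position-dependent Random Walk Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study when the Metropolis--Hastings chain on $\R^d$ with proposal $\mathcal{N}(x,hG(x)^{-1})$ is geometrically ergodic. Livingstone gave sufficient conditions for $d=1$ and a variance growing like a sub-quadratic power. We give a necessary and sufficient condition, valid for every dimension, step size and target density, under two regularity assumptions on $G$. For covariance of order $|x|^\gamma I$ the exact range is $2(1-\beta)\le\gamma\le2$ when the target has tails $e^{-|x|^\beta}$, and $\gamma=2$ when it has polynomial tails. We then allow $G$ to be any measurable function. We characterise the bounded densities with convex level sets for which some $G$ succeeds, and show that the covariance of the current level set succeeds whenever any choice does. Finally, for a family of curved ridges we find the exact rate of narrowing beyond which every $G$ fails.
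\end{abstract}

\section{Introduction}

The Metropolis--Hastings algorithm turns a proposal kernel into a Markov chain that is reversible for a given distribution $\pi(\cdot)$, so that expectations can be estimated by averaging along the chain. If the chain is \emph{geometrically ergodic}, these averages obey a Central Limit Theorem for every square-integrable function \cite{RR97}. It is therefore useful to know which proposals lead to this property, and for which targets.

Much is known about the Random Walk Metropolis (RWM), whose proposal has a fixed covariance. The target must have an exponential moment \cite{JT03}. Uniformly exponential decay is enough on the line \cite{MT96}, whereas in higher dimensions the shape of the contours also matters \cite{RT96}. For super-exponential targets, Jarner \& Hansen \cite{JH00} showed that geometric ergodicity holds exactly when, in the tails, the chance of proposing a point of higher density is bounded below.

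The \emph{Position-dependent Random Walk Metropolis} (PDRWM) proposes from $\mathcal{N}(x,hG(x)^{-1})$ at the state $x$. Livingstone \cite{L21} showed that this can restore geometric ergodicity for heavy-tailed targets. His main result, Proposition 2 of that paper, takes $d=1$, $G(x)\propto|x|^{-\gamma}$ in the tails, and a target with
\begin{equation}\label{eq:tail}
\pi(y)/\pi(x)\le\exp\{-a(|y|^\beta-|x|^\beta)\}\qquad\text{for }|y|>|x|\text{ and $|x|$ large}.
\end{equation}
The chain is then geometrically ergodic if $\beta=1$ and $0\le\gamma<2$, or if $0<\beta<1$ and $2(1-\beta)<\gamma<2$. He also showed that super-quadratic growth fails, and treated one two-dimensional example. Polynomial tails are discussed heuristically (a statement for $\gamma=2$ and small $h$ appears in the first arXiv version, but was not retained), and the extension to $d>1$ is left open.

As far as we know, later work has not settled these questions. Roy \& Zhang \cite{RZ} allow a position-dependent covariance in any dimension, but their sufficient conditions require it to lie between two fixed matrices, and require the proposal mean to move inwards. Liu, Zhou \& Livingstone \cite{LZL} give a negative result for chains whose acceptance rate tends to one. For constant covariance and regular targets, the spectral gap has been related to isoperimetric and Poincar\'e inequalities \cite{ALPW,AP}. Heavy tails have otherwise mainly been handled by changing the algorithm, through a transformation of the space \cite{JG12,GLRY,BM} or a proposal that is not centred at the current point \cite{K17}.

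This article answers two questions. The first is whether a \emph{given} $G$ works. Under two regularity assumptions, the answer is yes precisely when a proposal from the tails has a uniformly positive chance of doubling $\pi(x)/\sqrt{\det G(x)}$. This turns Livingstone's sufficient condition into an exact one in every dimension, with both endpoints and polynomial tails included. The second question is whether \emph{any} $G$ works for a given target. Here nothing but measurability is assumed of $G$, and we obtain complete answers for bounded densities with convex level sets and for a family of curved ridges.

Section \ref{sec:markov} recalls the Markov chain theory that we use, and Section \ref{sec:pdrwm} describes the geometry attached to $G$. The two questions are treated in Sections \ref{sec:given} and \ref{sec:exist}, and the ridges in Section \ref{sec:ridge}. Proofs are in Appendix \ref{app:proofs}. We write $\pi(\cdot)$ for the target and $\pi(x)$ for its Lebesgue density, and all functions are Borel. The notation $f\asymp g$ means $C^{-1}g\le f\le Cg$ for a constant $C$, in the positive semi-definite order in the case of matrices.

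\section{Markov Chains \& Spectral Gaps}\label{sec:markov}

The state space is $\X=\{x\in\R^d:\pi(x)>0\}$. Let $Q(x,dy)=q(y|x)dy$ be a proposal kernel with $q>0$, and put
\[
j(x,y)=\pi(x)q(y|x)\wedge\pi(y)q(x|y)
\]
for $x,y\in\X$, with $j=0$ elsewhere. The Metropolis--Hastings kernel is
\[
P(x,dy)=\frac{j(x,y)}{\pi(x)}\,dy+r(x)\delta_x(dy),
\]
where $r(x)$ is the probability of rejection. It is $\pi$-reversible, and it is $\pi$-irreducible and aperiodic because $j>0$ on $\X\times\X$. As in \cite{L21}, the chain is called \emph{geometrically ergodic} if there are $\rho<1$ and a finite function $M$ such that
\[
\|P^n(x,\cdot)-\pi(\cdot)\|_{TV}\le M(x)\rho^n
\]
for all $n$ and $\pi$-almost every $x$.

\subsection{Establishing and refuting geometric ergodicity}

We work with spectral gaps in place of Lyapunov functions. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\pi)$. The next result is from \cite{RR97,RT01}; see also \cite{GLR}.

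\begin{Theorem}\label{thm:gap}
(Roberts \& Rosenthal; Roberts \& Tweedie). A $\pi$-reversible, $\pi$-irreducible and aperiodic kernel $P$ on $\X$ is geometrically ergodic if and only if there is $\kappa>0$ such that $|\langle f,Pf\rangle|\le(1-2\kappa)\|f\|^2$ for all $f\in L^2(\pi)$ with mean zero.
\end{Theorem}

In particular the density may be altered on a null set. For positive results we use
\begin{equation}\label{eq:forms}
\langle f,(I\pm P)f\rangle\ge\E_\pm(f):=\frac12\iint\big(f(x)\pm f(y)\big)^2j(x,y)\,dx\,dy.
\end{equation}
For negative results we use the \emph{flow} $F(A,A')=\int_A\int_{A'}j(x,y)\,dy\,dx$. It is symmetric and satisfies $F(A,A')\le\int_AQ(x,A')\pi(dx)\le\pi(A)$. Applying Theorem \ref{thm:gap} to $f=\mathbb{I}_A-\pi(A)$ shows that a geometrically ergodic chain has
\begin{equation}\label{eq:flow}
F(A,A^c)\ge\kappa\,\pi(A)\qquad\text{whenever }\pi(A)\le1/2.
\end{equation}
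This is the elementary half of Cheeger's inequality \cite{LS88}. Since $\pi(\cdot)$ has no atoms, it implies that $1-r(x)\ge\kappa$ for almost every $x\in\X$.

\section{The position-dependent proposal and its geometry}\label{sec:pdrwm}

From now on $Q(x,\cdot)=\mathcal{N}(x,hG(x)^{-1})$, where $h>0$ and $G(x)$ is symmetric and positive definite. Write $\|\xi\|_x=(\xi^TG(x)\xi)^{1/2}$. Fix any function $w:\X\to(0,\infty)$ with
\[
w(x)\asymp\frac{\pi(x)}{\sqrt{\det G(x)}},
\]
and set $g=\pi/w$ and $\mu(dx)=g(x)dx$ on $\X$. Up to bounded factors, $\mu$ is the Riemannian volume of $G$, and $w$ is the density of the target with respect to it.

For $R\ge1$, call $x,y\in\X$ \emph{$R$-neighbours} if
\[
\|y-x\|_x\le R,\qquad\|y-x\|_y\le R,\qquad R^{-1}\|\xi\|_x\le\|\xi\|_y\le R\|\xi\|_x\quad\text{for all }\xi\in\R^d.
\]
This relation is symmetric and reflexive. It is modelled on H\"ormander's slowly varying metrics \cite[Section 18.4]{H85}. Let $N_R(x)$ be the set of $R$-neighbours of $x$, and let $N_R^n(x)$ be the set reached from $x$ by $n$ steps between $R$-neighbours. The latter is a projection of a Borel set, and so is Lebesgue measurable. Put $V_R(n)=\sup_x\mu(N^n_R(x))$.

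\begin{Assumption}\label{as:growth}
For each $R$, $\limsup_{n\to\infty}V_R(n)^{1/n}\le1$.
\end{Assumption}

\begin{Assumption}\label{as:tight}
$\sup_{x\in\X}Q(x,\X\setminus N_R(x))\to0$ as $R\to\infty$.
\end{Assumption}

The first says that volume grows sub-exponentially, and the second that one proposal rarely changes $G$ by a very large factor. They involve the target only through $\X$. Neither requires $G$ to be continuous, bounded or well-conditioned.

We also need a notion of the centre of the space. The sets
\[
C_k=\{x\in\X:\ |x|\le k,\ \ k^{-1}\le\pi(x)\le k,\ \ k^{-1}I\le G(x)\le kI\}
\]
increase to $\X$. If $\pi$ and $G$ are locally bounded above and below, then every bounded set lies in some $C_k$.

\section{Results for a given covariance}\label{sec:given}

Say that the \emph{ascent condition} holds if there are $k$, $R$ and $c>0$ such that
\begin{equation}\label{eq:ascent}
\mu\{y\in N_R(x):w(y)\ge2w(x)\}\ge c\qquad\text{for almost every }x\in\X\setminus C_k.
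\end{equation}
Our first result places no restriction on the target density.

\begin{Proposition}\label{prop:main}
Let Assumption \ref{as:growth} hold.
\begin{enumerate}
\item The ascent condition implies that the PDRWM is geometrically ergodic for every $h>0$.
\item If Assumption \ref{as:tight} also holds, then geometric ergodicity is equivalent to the ascent condition, and also to
\begin{equation}\label{eq:Qascent}
\essinf_{x\in\X\setminus C_k}Q\big(x,\{y\in\X:w(y)\ge2w(x)\}\big)>0\qquad\text{for some }k.
\end{equation}
\end{enumerate}
\end{Proposition}

An essential infimum over a null set is read as $+\infty$. Condition \eqref{eq:Qascent} is in the spirit of the criterion of \cite{JH00} for the RWM, but the quantity that must increase is the density multiplied by the volume of a typical proposal. Necessity rests on the classical principle that a spectral gap forces exponential growth (e.g.\ \cite{B81}). As the volume of $N_R^n(x)$ cannot supply this growth, $w$ must do so. For sufficiency we compare $P$ with an auxiliary kernel that it dominates, a device also used in \cite{AP}. Our auxiliary kernel makes only those moves that double $w$.

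We now specialise to covariances whose size depends on the distance from the origin.

\begin{Assumption}\label{as:iso}
The density $\pi(x)$ is bounded away from $0$ and $\infty$ on compact sets, and $G(x)^{-1}\asymp\sigma(|x|)^2I$. Here $\sigma:[0,\infty)\to(0,\infty)$ satisfies $\sigma(s)\le D\sigma(t)$, for a constant $D$, whenever $1/2\le(1+s)/(1+t)\le2$.
\end{Assumption}

This allows $\sigma(s)^2=(1+s)^\gamma$ for any real $\gamma$, as well as scales that oscillate between different powers. The target need not be monotone or symmetric.

\begin{Proposition}\label{prop:iso}
Under Assumption \ref{as:iso}, the PDRWM is geometrically ergodic if and only if $\sigma(s)=O(s)$ as $s\to\infty$ and, for some $k$,
\[
\essinf_{|x|>k}Q\big(x,\{y:\pi(y)\sigma(|y|)^d\ge2\pi(x)\sigma(|x|)^d\}\big)>0.
\]
\end{Proposition}

For targets comparable to a decreasing function of $|x|$, the criterion reduces to a comparison of three lengths.

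\begin{Proposition}\label{prop:radial}
Let Assumption \ref{as:iso} hold, and let $\pi(x)\asymp f(|x|)$ with $f$ non-increasing. Put
\[
\ell(s)=\frac{1}{f(s)s^{d-1}}\int_s^\infty f(u)u^{d-1}du.
\]
For any $d\ge1$ and $h>0$, the PDRWM is geometrically ergodic if and only if
\[
\ell(s)=O(\sigma(s))\quad\text{and}\quad\sigma(s)=O(s)\qquad\text{as }s\to\infty.
\]
\end{Proposition}

So the step must be at least of the order of the Mills ratio of $|X|$ under the target, and at most of the order of the distance to the origin. Table \ref{tab} gives some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
$f(s)$ for large $s$ & Order of $\ell(s)$ & Geometrically ergodic if and only if\\
\hline
$\exp(-as^\beta)$, $a,\beta>0$ & $s^{1-\beta}$ & $2(1-\beta)\le\gamma\le2$\\
$\exp(-(\log s)^2)$ & $s/\log s$ & $\gamma=2$\\
$s^{-p}$, $p>d$ & $s$ & $\gamma=2$\\
$s^{-d}(\log s)^{-2}$ & $s\log s$ & never\\
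\hline
\end{tabular}
\caption{The case $G(x)^{-1}\asymp(1+|x|)^\gamma I$, for any dimension and step size.}
\label{tab}
\end{table}

Proposition 2 of \cite{L21} is a special case. Indeed, a density on $\R$ satisfying \eqref{eq:tail} agrees almost everywhere in the tails with a decreasing function of $|x|$, and
\[
\ell(s)\le\int_s^\infty e^{-a(u^\beta-s^\beta)}du=O(s^{1-\beta}).
\]
Hence the whole closed interval $2(1-\beta)\le\gamma\le2$ is admissible. The third tail condition of \cite{L21}, that $\pi(y)/\pi(x)\le(|x|/|y|)^p$ with $p>1$, gives $\ell(s)=O(s)$ in the same way. In that case $\gamma=2$ works for every $h$.

It is suggested in \cite[Section 5]{L21} that the growth conditions might pass to $\det G(x)$ when $d>1$. The determinant does enter through $w$, but it cannot decide the matter alone. Take $\pi(x)\propto e^{-|x|}$ on $\R^2$, for which $G=I$ succeeds by Table \ref{tab}. The choice $G(x)^{-1}=\operatorname{diag}(1+|x|,(1+|x|)^{-1})$ has the same determinant and fails. To see this, let $A=\{x_2>s\}$. Since $\log\pi$ is $1$-Lipschitz, $\pi(s<x_2\le s+\varepsilon)\le\varepsilon\pi(A)$. Chebyshev's inequality on the rest of $A$ gives $F(A,A^c)\le(\varepsilon+h/(s\varepsilon^2))\pi(A)$, which is incompatible with \eqref{eq:flow} for small $\varepsilon$ and large $s$.

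\section{Results for a given target}\label{sec:exist}

Assumptions \ref{as:growth}--\ref{as:iso} are now dropped. One might hope that an irregular or very anisotropic $G$ could cope with any target. However, a Gaussian centred far from a convex set is unlikely to land in it, whatever its covariance. This gives the following obstruction.

\begin{Proposition}\label{prop:dilation}
Suppose that the PDRWM is geometrically ergodic for some $G$ and $h$, and let $\kappa$ be as in \eqref{eq:flow}. If $K$ is bounded and convex with $\pi(K)\ge1/2$, and $K'=K+(2\kappa)^{-1}(K-K)$, then
\[
\pi(K'\setminus K)\ge\tfrac{\kappa}{2}\,\pi(K^c).
\]
In particular $\int|x|^\eta\pi(dx)<\infty$ for some $\eta>0$.
\end{Proposition}

The inequality is of the same kind as Borell's dilation inequality for convex measures \cite{B74}. The moment condition is the counterpart for the PDRWM of the exponential moment in \cite{JT03}. For unimodal targets there turns out to be no other obstruction.

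\begin{Assumption}\label{as:uni}
We have $\pi\asymp\psi$, where $\psi:\R^d\to[0,1]$ has convex level sets $K(t)=\{\psi\ge t\}$, $0<t\le1$, and $K(1)$ has non-empty interior.
\end{Assumption}

Every bounded density with convex level sets qualifies, with $\psi=1\wedge(\pi/t_0)$ for small $t_0$. Each $K(t)$ has finite volume and non-empty interior, and is therefore bounded. Let $m(t)$ be its volume, and $S(t)$ the covariance matrix of the uniform distribution on it.

\begin{Proposition}\label{prop:uni}
Under Assumption \ref{as:uni}, the following are equivalent.
\begin{enumerate}
\item The PDRWM is geometrically ergodic for some $G$ and some $h>0$.
\item There are $C\ge1$ and $\theta\in[0,1)$ such that $m(s)\le C(t/s)^\theta m(t)$ whenever $0<s\le t\le1$.
\item The PDRWM is geometrically ergodic for every $G$ with $G(x)^{-1}\asymp S(\psi(x))$ and every $h>0$.
\end{enumerate}
\end{Proposition}

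No smoothness or curvature condition is needed, and the level sets may become arbitrarily eccentric. The function $m$ is known to govern the convergence of the simple slice sampler \cite{RR99,NRS}, and that algorithm motivates the covariance in the third statement.

The second statement holds for every bounded density of the form $W^{-p}$, with $W:\R^d\to(0,\infty]$ convex and $p>d$. This class contains all log-concave and all Student densities. To check it, take $\psi=1\wedge(W_0/W)^p$, with $W_0$ so large that $K(1)$ has interior and $W(x_0)\le W_0/2$ for some $x_0$. By convexity, contracting $K(s)$ towards $x_0$ by the factor $\frac12(s/t)^{1/p}$ maps it into $K(t)$. Hence $m(s)\le2^d(t/s)^{d/p}m(t)$.

For the targets of Proposition \ref{prop:radial} the conclusion is especially simple. If any $G$ succeeds, then Proposition \ref{prop:dilation} applied to balls gives $\ell(s)=O(s)$, and so $G(x)^{-1}=(1+|x|)^2I$ succeeds. No moment condition can replace $\ell(s)=O(s)$. If $f(s)=\exp(-(n!)^2)$ for $(n-1)!<s\le n!$, then $f(s)\le e^{-s^2}$ in the tails, yet $\ell(s)/s$ is unbounded and every $G$ fails.

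\section{A case study with a curved ridge}\label{sec:ridge}

The two-dimensional example in \cite{L21} is a \emph{staircase}, with density proportional to $3^{-\lfloor x_2\rfloor}$ on $\{x_2\ge1,\ |x_1|\le3^{1-\lfloor x_2\rfloor}\}$ and $G(x)\propto\operatorname{diag}(9^{\lfloor x_2\rfloor},1)$. Proposition \ref{prop:main} applies directly. With $w=9^{-\lfloor x_2\rfloor}$ all stairs have the same $\mu$-measure, so $V_R(n)=O(n)$. Points on adjacent stairs are $R$-neighbours for a fixed $R$, which gives \eqref{eq:ascent}.

That ridge narrows exponentially fast, but it is straight. To see the effect of bending, consider
\begin{equation}\label{eq:ridge}
\pi(x)\propto\exp\big\{-x_1^2-(1+x_1^2)^\nu(x_2-x_1^2)^2\big\},\qquad\nu\ge0.
\end{equation}
The mass lies along a parabola, in a band of vertical width about $|x_1|^{-\nu}$. Put
\[
a(x)=(1+x_1^2)^{1/2},\qquad\delta(x)=x_2-x_1^2,\qquad b(x)=\big(a(x)^{-2\nu}+\delta(x)^2\big)^{1/2},
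\]
and define a metric that follows the tangent to the parabola by
\begin{equation}\label{eq:ridgeG}
\xi^TG(x)\xi=a(x)^2\xi_1^2+b(x)^{-2}(\xi_2-2x_1\xi_1)^2.
\end{equation}

\begin{Proposition}\label{prop:ridgeyes}
If $\nu\le2$, the PDRWM with target \eqref{eq:ridge} and $G$ given by \eqref{eq:ridgeG} is geometrically ergodic for every $h>0$.
\end{Proposition}

The threshold has a simple explanation. The density along the ridge changes by a constant factor over a horizontal distance $1/|x_1|$, and over this distance the parabola departs from its tangent by $1/x_1^2$. When the band is narrower than that, a straight step that is long enough to be useful will leave it. The next result shows that no covariance avoids the problem.

\begin{Proposition}\label{prop:ridgeno}
If $\nu>2$, there is no $G$ and no $h>0$ for which the PDRWM with target \eqref{eq:ridge} is geometrically ergodic.
\end{Proposition}

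For $\nu=3$ the target has a polynomial log-density and an exponential moment, so the obstruction is not one of roughness or heavy tails.

\section{Discussion}

We have given an exact criterion for geometric ergodicity of the PDRWM with a regular covariance, and have determined for two classes of targets whether any covariance succeeds. Some existing schemes can now be classified. Among the variances $(1+|x|)^\gamma$ of \cite{RR09}, the exponent $\gamma=2$ succeeds on every target of Proposition \ref{prop:radial} for which success is possible, and it is the only exponent that does so. The tempered choice $G(x)=\pi(x)I$ of \cite{RS02}, applied to $\pi(x)\asymp(1+|x|)^{-p}$, succeeds only when $d=1$ and $p=2$.

The results are qualitative, and we have not tracked how the rate depends on $d$ or $h$. The matrices $S(t)$ may be hard to compute, although they are needed only up to bounded factors. We have no criterion for metrics with exponential volume growth. Nor do we characterise the general targets that admit a successful $G$; Proposition \ref{prop:ridgeno} shows that an answer would have to take the curvature of ridges into account.

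\appendix

\section{Proofs}\label{app:proofs}

We begin with some elementary properties of neighbours.

\begin{Lemma}\label{lem:basic}
For all $R$ and $n$ we have $N_R^n(x)\subset N_{nR^n}(x)$ and $V_R(n)<\infty$. For each $R$ and $h$ there is $B<\infty$ such that all $R$-neighbours $x,y$ satisfy
\begin{equation}\label{eq:compare}
B^{-1}\le\frac{q(y|x)}{g(y)}\le B,\qquad B^{-1}\le\frac{j(x,y)}{(w(x)\wedge w(y))\,g(x)g(y)}\le B.
\end{equation}
\end{Lemma}

\begin{proof}
Along a chain of $n$ steps the norms change by a factor of at most $R^n$, and each step has length at most $R^n$ in the norm at either end of the chain. This gives the inclusion. The set $N_R(x)$ lies in an ellipsoid of volume $O(R^d/g(x))$, and $g(y)=O(R^dg(x))$ for $y\in N_R(x)$. So $V_R(1)<\infty$ for every $R$, and hence $V_R(n)<\infty$. Finally, $q(y|x)$ is a constant multiple of $\sqrt{\det G(x)}\exp(-\|y-x\|_x^2/2h)$. This gives the first pair of bounds, and the second follows because $\pi=wg$.
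\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Sufficiency.} Let \eqref{eq:ascent} hold, and enlarge $k$ so that $C=C_k$ has $\pi(C)>0$. Put
\[
U_x=\{y\in N_R(x):w(y)\ge2w(x)\},\qquad E=\{x\in\X\setminus C:\mu(U_x)\ge c\},
\]
so that $\pi(C\cup E)=1$. Define a sub-Markov kernel $J(x,dy)=p_1(x,y)\mu(dy)$, where $p_1(x,y)=\mathbb{I}_{U_x}(y)/\mu(U_x)$ for $x\in E$ and $p_1(x,y)=0$ for $x\notin E$. For $n\ge1$, the kernel $J^n$ has $\mu$-density
\[
p_n(x,y)=\int J^{n-1}(x,dz)p_1(z,y)\le1/c.
\]
This vanishes unless $x\in N_R^n(y)$ and $w(x)\le2^{-n}w(y)$. By Cauchy--Schwarz,
\[
\|J^nf\|^2\le\iint w(x)p_n(x,y)f(y)^2\mu(dx)\mu(dy)\le c^{-1}2^{-n}V_R(n)\|f\|^2.
\]
By Assumption \ref{as:growth}, $\Gamma=\sum_{n\ge0}\|J^n\|$ is finite. Both $I-J$ and $I+J$ are therefore invertible on $L^2(\pi)$, and $\|f\|\le\Gamma\|f\pm Jf\|$.

For $x\in E$ the measure $J(x,\cdot)$ is a probability, and \eqref{eq:compare} gives $\pi(x)p_1(x,y)g(y)\le(B/c)j(x,y)$. For $x\in C$ we have $Jf(x)=0$. Jensen's inequality now yields
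\begin{equation}\label{eq:hardy}
\Gamma^{-2}\|f\|^2\le\|f\pm Jf\|^2\le\int_Cf^2d\pi+\frac{2B}{c}\,\E_\pm(f).
\end{equation}
By the definition of $C_k$, there is $\varepsilon>0$ with $j(x,y)\ge\varepsilon\pi(x)\pi(y)$ on $C\times C$. Hence
\[
\E_\pm(f)\ge\varepsilon\Big[\pi(C)\int_Cf^2d\pi\pm\Big(\int_Cf\,d\pi\Big)^2\Big].
\]
Combined with \eqref{eq:hardy}, this gives a constant $\Gamma'$ such that $\|f\|^2\le\Gamma'\E_+(f)$ for all $f$, and $\|f\|^2\le\Gamma'\E_-(f)$ whenever $\int_Cf\,d\pi=0$. If $f$ has mean zero, subtracting its average over $C$ leaves $\E_-(f)$ unchanged and does not decrease $\|f\|$. Both inequalities thus hold for all $f$ of mean zero, and \eqref{eq:forms} and Theorem \ref{thm:gap} give geometric ergodicity.

\emph{Necessity.} Let \eqref{eq:flow} hold. By Assumption \ref{as:tight}, choose $R$ with $Q(x,\X\setminus N_R(x))\le\kappa/2$ for all $x$, and omit the subscript $R$. From almost every $x$, a move into $N(x)$ is proposed and accepted with probability at least $\kappa/2$. With $b=\kappa/(2B)$, it follows from \eqref{eq:compare} that
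\begin{equation}\label{eq:seed}
\int_{N(x)}\big(w(x)\wedge w(y)\big)\mu(dy)\ge b\,w(x).
\end{equation}
By Assumption \ref{as:growth}, choose $n$ with $(1+\kappa/4)^{n-1}b>4V(n)$, and put
\[
t_0=\frac1{4V(n)},\qquad c=\frac b2\wedge\frac{\kappa b}{16BV(1)}.
\]
Fix $x$ satisfying \eqref{eq:seed}, and let $t=w(x)$.

Suppose first that $t\le t_0$. We claim that $U=\{y\in N^n(x):w(y)\ge2t\}$ has $\mu(U)\ge c$. Assume not, and let $A_i=\{y\in N^i(x):w(y)<2t\}$ for $1\le i\le n$. These sets increase with $i$. By \eqref{eq:seed} we have $\pi(A_1)+t\mu(U)\ge bt$, and so
\[
bt/2\le\pi(A_i)\le2tV(n)\le1/2.
\]
For $i<n$, a move out of $A_i$ is made to a non-neighbour, or into $A_{i+1}\setminus A_i$, or to a neighbour lying in $U$. By \eqref{eq:compare} and the symmetry of the neighbour relation, the flow carried by moves of the last kind is at most
\[
2tB\,V(1)\mu(U)\le\kappa bt/8\le\tfrac\kappa4\pi(A_i).
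\]
Therefore
\[
\kappa\pi(A_i)\le F(A_i,A_i^c)\le\tfrac\kappa2\pi(A_i)+\pi(A_{i+1}\setminus A_i)+\tfrac\kappa4\pi(A_i),
\]
that is, $\pi(A_{i+1})\ge(1+\kappa/4)\pi(A_i)$. It follows that $2tV(n)\ge(1+\kappa/4)^{n-1}bt/2$, contrary to the choice of $n$. This proves the claim. By Lemma \ref{lem:basic}, the inequality in \eqref{eq:ascent} holds at $x$ with $nR^n$ in place of $R$.

Suppose instead that $t>t_0$. Then \eqref{eq:seed} gives $bt_0<bt\le\pi(N(x))\le1$. Choose $l$ with $\pi(C_l^c)<bt_0$, so that $x$ has an $R$-neighbour in $C_l$. Then $|x|\le l+R\sqrt l$, the eigenvalues of $G(x)$ lie in $[(lR^2)^{-1},lR^2]$, and $t_0<w(x)\le1/b$. Since $\pi\asymp w\sqrt{\det G}$, we get $x\in C_k$ for a $k$ that does not depend on $x$. Thus \eqref{eq:ascent} holds.

\emph{The form \eqref{eq:Qascent}.} By \eqref{eq:compare}, the ascent condition implies \eqref{eq:Qascent} with lower bound $c/B$. Conversely, suppose that the probabilities in \eqref{eq:Qascent} are at least $c'>0$, and choose $R$ with $Q(x,\X\setminus N_R(x))\le c'/2$ for all $x$. Then \eqref{eq:ascent} holds with $c=c'/(2B)$.
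\end{proof}

The next lemma describes the geometry under Assumption \ref{as:iso}. Write $[x]=1+|x|$.

\begin{Lemma}\label{lem:iso}
Let Assumption \ref{as:iso} hold with $\sigma(s)=O(s)$, and consider the conditions
\begin{equation}\label{eq:near}
|y-x|\le L\sigma(|x|),\qquad[y]\ge[x]/L.
\end{equation}
For each $L>1$ they imply $y\in N_R(x)$ for some $R=R(L)$. For each $R$, the relation $y\in N_R(x)$ implies them for some $L=L(R)>1$. Moreover, Assumptions \ref{as:growth} and \ref{as:tight} hold.
\end{Lemma}

\begin{proof}
The function $\sigma$ is locally bounded, so $\sigma(|x|)=O([x])$. Under \eqref{eq:near} we therefore have $[y]\asymp[x]$. Iterating the condition on $\sigma$ gives $\sigma(|y|)\asymp\sigma(|x|)$, which proves the first implication. For the second, neighbours satisfy both $|y-x|=O(\sigma(|x|))$ and $|y-x|=O(\sigma(|y|))=O([y])$.

The probability under $Q(x,\cdot)$ that $|y-x|>L\sigma(|x|)$ tends to zero as $L\to\infty$, uniformly in $x$. The event $[y]<[x]/L$ implies $|y|<|x|/L$. Projecting onto the direction of $x$ and using \eqref{eq:gauss}, its probability is at most $1/(2(L-1))$. This proves Assumption \ref{as:tight}.

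Now fix $R$ and $L=L(R)$. Suppose that some $z\in N_R^n(x)$ has $\sigma(|z|)\le[z]/(4nLD)$. By induction, a chain of at most $2n$ steps from $z$ has steps of length at most $LD\sigma(|z|)$, and stays in the ball about $z$ of radius $2nLD\sigma(|z|)\le[z]/2$. On this ball $g\asymp\sigma(|z|)^{-d}$. Since $N_R^n(x)\subset N_R^{2n}(z)$, we obtain $\mu(N_R^n(x))=O(n^d)$.

If there is no such $z$, then $g(z)=O(n^d[z]^{-d})$ throughout $N_R^n(x)$. This set lies in $\{z:L^{-n}\le[z]/[x]\le L^n\}$, over which the integral of $[z]^{-d}$ is $O(n)$. In both cases $\mu(N_R^n(x))=O(n^{d+1})$ uniformly in $x$, which proves Assumption \ref{as:growth}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iso}]
Suppose that the chain is geometrically ergodic. Let $A=\{|x|>s\}$, with $s\ge1$ so large that $\pi(A)\le1/2$. By \eqref{eq:flow} there is $x\in A$ with $Q(x,A^c)\ge\kappa$. The component of the proposal in the direction of $x$ has mean $|x|$ and standard deviation $\tau\asymp\sigma(|x|)$, and it lies in $[-s,s]$ with probability at least $\kappa$. By \eqref{eq:gauss},
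\[
\kappa\le\frac s\tau\qquad\text{and}\qquad\kappa\le\frac{s}{2(|x|-s)}.
\]
Hence $|x|\asymp s$ and $\sigma(s)\asymp\sigma(|x|)=O(s)$.

We may thus assume $\sigma(s)=O(s)$ in both directions. The result now follows from Lemma \ref{lem:iso} and Proposition \ref{prop:main}, with $w(x)=\pi(x)\sigma(|x|)^d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:radial}]
By Proposition \ref{prop:iso} we may assume that $\sigma(s)=O(s)$, so that Lemma \ref{lem:iso} applies. Let $T(s)=\int_s^\infty f(u)u^{d-1}du$.

Suppose that the chain is geometrically ergodic. Choose $R$ with $Q(x,N_R(x)^c)\le\kappa/2$ for all $x$, and let $A=\{|x|>s\}$ with $s$ large. By \eqref{eq:flow},
\[
\tfrac\kappa2\pi(A)\le\pi\{x\in A:N_R(x)\not\subset A\}.
\]
By \eqref{eq:near}, a point $x$ of the set on the right has $[x]\le L(1+s)$, and so $|x|-s\le L\sigma(|x|)=O(\sigma(s))$. The set therefore has volume $O(s^{d-1}\sigma(s))$, and the density on it is $O(f(s))$. As $\pi(A)\asymp T(s)$, we obtain $\ell(s)=O(\sigma(s))$.

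Conversely, choose $C$ with $\ell(u)\le C\sigma(u)$ and $\sigma(u)\le Cu$ for all $u\ge1$. Take $w(x)=W(|x|)$ with $W=f\sigma^d$, and put $\zeta(u)=\sigma(u)/u$. For $u\ge1$,
\begin{equation}\label{eq:WT}
W(u)\ge C^{-1}T(u)\zeta(u)^{d-1},\qquad-(\log T)'(u)=\frac1{\ell(u)}\ge\frac1{C\sigma(u)},
\end{equation}
the second relation holding almost everywhere. For real $n\ge1$ and $s\ge e^{Cn}$, define $s_n$ by $\int_{s_n}^sdu/\sigma(u)=n$. Since $\sigma(u)\le Cu$, this point exists and $s_n\ge e^{-Cn}s$. Below, $c_1,c_2,c_3$ are positive constants that depend on neither $s$ nor $n$.

On $[s_1,s]$ we have $u\asymp s$ and $\sigma(u)\asymp\sigma(s)$, so $s-s_1\asymp\sigma(s)$. The monotonicity of $f$ and \eqref{eq:WT} give
\[
T(s_n)\ge e^{(n-1)/C}T(s_1)\ge c_1e^{n/C}f(s)s^{d-1}\sigma(s).
\]
If $s_n\ge s/2$, then $\zeta(s_n)\ge\zeta(s)/D$. Otherwise $n\ge\int_{s_n}^{2s_n}du/\sigma(u)\ge1/(D\zeta(s_n))$. Since $\zeta(s)\le C$, in either case $\zeta(s_n)\ge c_2\zeta(s)/n$. Substituting in \eqref{eq:WT},
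\[
W(s_n)\ge c_3e^{n/C}n^{1-d}\,W(s).
\]
There is therefore a fixed $n_0$ such that $W\ge2W(s)$ on $[s_{n_0+1},s_{n_0}]$ for all large $s$. This interval has length $\asymp\sigma(s)$, lies within $O(\sigma(s))$ of $s$, and is contained in $[e^{-C(n_0+1)}s,s]$.

Given $x$ with $|x|=s$, take the ball that has the segment from $s_{n_0+1}x/s$ to $s_{n_0}x/s$ as a diameter. On this ball $w\ge2w(x)$, and its $\mu$-measure is bounded below. By Lemma \ref{lem:iso} it lies in $N_R(x)$ for a fixed $R$. So \eqref{eq:ascent} holds, and Proposition \ref{prop:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dilation}]
The set $K'$ is convex, so its boundary is null. If $x$ lies outside the closure of $K'$, there is a unit vector $u$ with
\[
u\cdot x>\sup_{y\in K'}u\cdot y=\sup_{y\in K}u\cdot y+\frac{\Delta}{2\kappa},
\]
where $\Delta>0$ is the width of $K$ in the direction $u$. The projection of $K$ onto $u$ is thus an interval of length $\Delta$ at distance at least $\Delta/(2\kappa)$ from $u\cdot x$. By \eqref{eq:gauss}, $Q(x,K)\le\kappa/2$. Hence
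\[
\kappa\pi(K^c)\le F(K^c,K)\le\pi(K'\setminus K)+\tfrac\kappa2\pi(K^c),
\]
which is the stated inequality. For large balls it reads $\pi(|x|>(1+1/\kappa)s)\le(1-\kappa/2)\pi(|x|>s)$, and iterating gives a polynomial tail bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uni}]
The third statement implies the first, since $S$ is left-continuous and so $S(\psi(x))^{-1}$ is a measurable choice of $G$.

Assume the first statement, and let
\[
H(t)=\int_0^tm(s)ds=\int(\psi\wedge t)\,dx=tm(t)+\int_{K(t)^c}\psi\,dx.
\]
For small $t$ we have $\pi(K(t))\ge1/2$. Proposition \ref{prop:dilation} then bounds the last integral by a constant multiple of $\int_{K(t)'\setminus K(t)}\psi\,dx\le t\vol K(t)'$, and $\vol K(t)'=O(m(t))$ by \eqref{eq:KLS}. So $H(t)\le Ctm(t)$ for small $t$. After increasing $C$ this holds on all of $(0,1]$, because $H\le H(1)<\infty$ and $m\ge m(1)>0$. Thus $(\log H)'(t)\ge1/(Ct)$ almost everywhere, and for $s\le t$,
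\[
sm(s)\le H(s)\le(s/t)^{1/C}H(t)\le C(s/t)^{1/C}tm(t).
\]
This is the second statement with $\theta=1-1/C$.

Now assume the second statement, and let $G(x)^{-1}\asymp S(\psi(x))$. Put $v(x)=m(\psi(x))$. By \eqref{eq:KLS}, $\sqrt{\det G}\asymp1/v$, so we may take $w=\psi v$, and then $g\asymp1/v$. For every $a>0$,
\begin{equation}\label{eq:rearr}
\vol\{x\in\X:v(x)\le a\}\le a,
\end{equation}
because this set is a nested union of level sets of volume at most $a$. Hence $\mu\{a<v\le2a\}$ is bounded uniformly in $a$. The values of $v$ at two $R$-neighbours differ by a factor bounded in terms of $R$, since this is true of $\det G$. It follows that $V_R(n)=O(n)$, so Assumption \ref{as:growth} holds.

Choose $L$ with $L^{1-\theta}=2C$. The set $K(1/L)$ is bounded, and on it $\pi\asymp1$ and $S(\psi(x))\asymp S(1)$ by Appendix \ref{app:facts}. So it lies in some $C_k$. Take $x\in\X$ with $t=\psi(x)<1/L$. For $y\in K(Lt)$, the second statement gives
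\[
w(y)=\psi(y)m(\psi(y))\ge C^{-1}(\psi(y)/t)^{1-\theta}\,tm(t)\ge2w(x).
\]
Let $U=\{y\in K(Lt):v(y)>m(Lt)/2\}$. By \eqref{eq:rearr},
\[
\vol U\ge m(Lt)/2\ge v(x)/(2CL^\theta).
\]
As $v\le v(x)$ on $U$, the measure $\mu(U)$ is bounded below. For $y\in U$ we have $K(\psi(y))\subset K(t)$, with a ratio of volumes at most $2CL^\theta$, so $G(y)\asymp G(x)$ by Appendix \ref{app:facts}. Also $x,y\in K(t)$, so $\|y-x\|_x=O(1)$ by \eqref{eq:KLS}. Hence $U\subset N_R(x)$ for a fixed $R$. This proves \eqref{eq:ascent}, and the first part of Proposition \ref{prop:main} gives the third statement.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridgeyes}]
Introduce the coordinates
\[
u=\int_0^{x_1}\sqrt{1+s^2}\,ds,\qquad v=\operatorname{arsinh}(a^\nu\delta),
\]
so that $b=a^{-\nu}\cosh v$. The map $x\mapsto(u,v)$ is a diffeomorphism of $\R^2$ with Jacobian $a/b=\sqrt{\det G}$. With $w=\pi b/a$, the measure $\mu$ becomes $du\,dv$, and $w\propto w_1(u)w_2(v)$, where
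\[
w_1=a^{-\nu-1}e^{-x_1^2},\qquad w_2=e^{-\sinh^2v}\cosh v.
\]
Note that $a\ge1$, and that $a$ is a convex and $1$-Lipschitz function of $x_1$.

If $y\in N_R(x)$, then $|y_1-x_1|\max\{a(x),a(y)\}\le R$. So $|u(y)-u(x)|\le R$ and $a(y)\asymp a(x)$. Comparing determinants gives $b(y)\asymp b(x)$, and hence $\cosh v(y)\asymp\cosh v(x)$. Each step between $R$-neighbours thus changes $u$ and $|v|$ by a bounded amount, and $V_R(n)=O(n^2)$.

Next we show that points $x,y$ whose coordinates $u$ and $v$ each differ by at most $2$ are $R$-neighbours for a fixed $R$. For such points $|y_1-x_1|\le2$, so $a$ varies by a bounded factor between them. It follows that $|y_1-x_1|=O(1/a(x))$ and $b(y)\asymp b(x)$. Because $\nu\le2$, we have $a^{-2}\le b$. Therefore
\[
(y_2-x_2)-2x_1(y_1-x_1)=\delta(y)-\delta(x)+(y_1-x_1)^2=O(b(x)),
\]
which shows that $\|y-x\|_x=O(1)$. For the same reason $b(x)^{-1}|y_1-x_1||\xi_1|=O(a(x)|\xi_1|)$, which shows that $\|\xi\|_y=O(\|\xi\|_x)$. Exchanging $x$ and $y$ gives the remaining bounds.

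Both $w_1$ and $w_2$ are even, continuous, and decreasing on $[0,\infty)$. So there is $\eta\in(0,1)$ such that, for $i=1,2$, every $s\in\R$ lies in an interval of length $\eta$ on which $w_i\ge w_i(s)/2$. Moreover $(\log w_1)'\to-2$ and $(\log w_2)'\to-\infty$ at $+\infty$. For large $|s|$, moving $s$ towards zero by a distance in $[1,2]$ therefore multiplies $w_i$ by at least $4$. Outside a compact set, at least one of $|u|$ and $|v|$ is large. Moving that coordinate inwards, and the other within its interval, gives a rectangle of $R$-neighbours of area $\eta$ on which $w\ge2w(x)$. The first part of Proposition \ref{prop:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridgeno}]
Let $A=\{x_1>s\}$. We show that $F(A,A^c)/\pi(A)\to0$ as $s\to\infty$, which contradicts \eqref{eq:flow}.

Put $z=a^\nu\delta$. In the coordinates $(x_1,z)$ the target has density proportional to $a^{-\nu}e^{-x_1^2-z^2}$. Thus $\pi(A)\asymp s^{-\nu-1}e^{-s^2}$, and conditionally on $A$ the variable $s(x_1-s)$ converges in law to an exponential of rate $2$. Let
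\[
\Lambda=(\nu+2)\log s,\qquad T=\{y:y_1^2+z(y)^2\le s^2+\Lambda\}.
\]
Since $a^{-\nu}\le1$, we have $\pi(T^c)=O(e^{-s^2-\Lambda})=o(\pi(A))$.

Fix $\varepsilon\in(0,1/2)$, and take $x$ with $x_1\ge s+\varepsilon/s$. Let $Y\sim Q(x,\cdot)$, and let $\tau^2$ be the variance of $Y_1$. We claim that
\begin{equation}\label{eq:miss}
Q(x,T\setminus A)\le2\varepsilon+o(1),
\end{equation}
uniformly in $x$ and in the covariance. If $s\tau\le\varepsilon^2$, Chebyshev's inequality gives $\mathbb{P}(Y_1\le s)\le\varepsilon^2$, which suffices.

Suppose that $s\tau>\varepsilon^2$. We have $\mathbb{P}(|Y_1|\le\varepsilon s)\le\varepsilon$ by \eqref{eq:gauss}, and $\mathbb{P}(|Y_1-x_1|>\tau/\varepsilon)\le\varepsilon^2$. Outside these two events, $Y\in T$ implies
\[
z(Y)^2\le s^2-Y_1^2+\Lambda\le2s(s-Y_1)+\Lambda\le2s\tau/\varepsilon+\Lambda,
\]
and hence $|Y_2-Y_1^2|\le\omega:=(\varepsilon s)^{-\nu}(2s\tau/\varepsilon+\Lambda)^{1/2}$. By \eqref{eq:parabola}, the probability of this last event is at most
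\[
\frac{2\sqrt\omega}{\tau}=2\varepsilon^{-\nu/2}s^{1-\nu/2}\,\frac{(2s\tau/\varepsilon+\Lambda)^{1/4}}{s\tau}\le2\varepsilon^{-2-\nu/2}s^{1-\nu/2}(2\varepsilon+\Lambda)^{1/4},
\]
because the fraction is a decreasing function of $s\tau$. The bound tends to zero since $\nu>2$, and \eqref{eq:miss} follows. Finally,
\[
F(A,A^c)\le\pi(T^c)+\pi(s<x_1<s+\varepsilon/s)+(2\varepsilon+o(1))\pi(A)\le(4\varepsilon+o(1))\pi(A),
\]
and $\varepsilon$ is arbitrary.
\end{proof}

\section{Facts about Gaussian distributions and convex sets}\label{app:facts}

The standard normal density satisfies $\phi(t)\le1/2$ and $|t|\phi(t)\le\phi(1)<1/4$. So if $Y$ is a real Gaussian variable with standard deviation $\tau$, and $\mathcal{I}$ is an interval of length $\Delta$ at distance $\lambda>0$ from its mean, then
\begin{equation}\label{eq:gauss}
\mathbb{P}(Y\in\mathcal{I})\le\frac{\Delta}{2\tau}\wedge\frac{\Delta}{4\lambda}.
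\end{equation}

If $(Y_1,Y_2)$ is Gaussian and $Y_1$ has standard deviation $\tau>0$, then for all $\omega>0$
\begin{equation}\label{eq:parabola}
\mathbb{P}(|Y_2-Y_1^2|\le\omega)\le2\sqrt\omega/\tau.
\end{equation}
To see this, write $Y_2=cY_1+Z$ with $Z$ independent of $Y_1$, and condition on $Z$. A monic quadratic has modulus at most $\omega$ on a set of length at most $2\sqrt{2\omega}$, and the density of $Y_1$ is at most $1/(2\tau)$.

Let $K\subset\R^d$ be bounded and convex with non-empty interior. Let $\bar x$ and $S$ be the mean and covariance of the uniform distribution on $K$, and let $E=\{\xi:\xi^TS^{-1}\xi\le1\}$. Theorem 4.1 of \cite{KLS} states that the closure of $K-\bar x$ lies between $\sqrt{(d+2)/d}\,E$ and $\sqrt{d(d+2)}\,E$. In particular,
\begin{equation}\label{eq:KLS}
\bar x+E\subset K\subset\bar x+(d+1)E.
\end{equation}
Hence $\vol K\asymp\sqrt{\det S}$ and $2E\subset K-K\subset2(d+1)E$. If $K_1\subset K_2$ are two such sets, it follows that $S_1\le(d+1)^2S_2$. If also $\vol K_2\le L\vol K_1$, then the eigenvalues of $S_2^{-1}S_1$ are bounded above and their product is bounded below. So $S_1\asymp S_2$, with constants depending only on $d$ and $L$.

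\begin{thebibliography}{99}

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. arXiv:2211.08959, 2022.

\bibitem{AP} C. Andrieu and S. Power. A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains. arXiv:2612.42881, 2026.

\bibitem{B74} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.

\bibitem{BM} M. Bre\v{s}ar and A. Mijatovi\'c. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284, 2026.

\bibitem{B81} R. Brooks. A relation between growth and the spectrum of the Laplacian. \emph{Math. Z.} 178, 1981.

\bibitem{GLR} M. A. Gallegos-Herrada, D. Ledvinka and J. S. Rosenthal. Equivalences of geometric ergodicity of Markov chains. \emph{J. Theoret. Probab.}, doi:10.1007/s10959-023-01240-1, 2023.

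\bibitem{GLRY} S. Grazzi, S. Liu, G. O. Roberts and J. Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066, 2026.

\bibitem{H85} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.

\bibitem{JH00} S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.} 85, 2000.

\bibitem{JT03} S. F. Jarner and R. L. Tweedie. Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. \emph{Bernoulli} 9, 2003.

\bibitem{JG12} L. T. Johnson and C. J. Geyer. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. \emph{Ann. Statist.} 40, 2012.

\bibitem{K17} K. Kamatani. Ergodicity of Markov chain Monte Carlo with reversible proposal. \emph{J. Appl. Probab.} 54, 2017.

\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.

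\bibitem{LS88} G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 1988.

\bibitem{LZL} Y. Liu, P. Zhou and S. Livingstone. A note on diffusive/random-walk behaviour in Metropolis--Hastings algorithms. arXiv:2603.07310, 2026.

\bibitem{L21} S. Livingstone. Geometric ergodicity of the Random Walk Metropolis with position-dependent proposal covariance. \emph{Mathematics} 9(4):341, 2021. arXiv:1507.05780.

\bibitem{MT96} K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24, 1996.

\bibitem{NRS} V. Natarovskii, D. Rudolf and B. Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. \emph{Ann. Appl. Probab.} 31, 2021.

\bibitem{RR97} G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 1997.

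\bibitem{RR99} G. O. Roberts and J. S. Rosenthal. Convergence of slice sampler Markov chains. \emph{J. R. Stat. Soc. B} 61, 1999.

\bibitem{RR09} G. O. Roberts and J. S. Rosenthal. Examples of adaptive MCMC. \emph{J. Comput. Graph. Statist.} 18, 2009.

\bibitem{RS02} G. O. Roberts and O. Stramer. Langevin diffusions and Metropolis--Hastings algorithms. \emph{Methodol. Comput. Appl. Probab.} 4, 2002.

\bibitem{RT96} G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 1996.

\bibitem{RT01} G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} 38A, 2001.

\bibitem{RZ} V. Roy and L. Zhang. Convergence of position-dependent MALA with application to conditional simulation in GLMMs. arXiv:2108.12662, 2021.

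\end{thebibliography}

\end{document}
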